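# REDUCTION THRESHOLDS AND SPATIAL CHAOS IN A PRIMAL INTERIOR POINT METHOD FOR ELLIPTIC CONTROL WITH MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal barrier method for a Lavrentiev regularized elliptic control problem, with one exact Newton step after each reduction of the barrier parameter $\mu$ by a fixed factor $\sigma$. Under strict complementarity, the method follows the central path and converges linearly in $L^\infty$ for every $\sigma>1/2$, provided it starts near the path at a sufficiently small $\mu$. If in addition the bound is continuous and the active set has a free boundary, then for $\sigma\le 1/2$ no run keeps its slacks within a bounded factor of the central ones. For runs that follow the path with $\sigma\ge 2/3$, the usual multiplier estimates converge uniformly, but to $1/(\sigma(2-\sigma))$ times the Lagrange multiplier. For $1/2<\sigma<2/3$, under both hypotheses and with a continuous start, they have no uniform limit. If also $\sigma<0.56$, their spatial variation grows exponentially. The bias matches a published error plateau that had been attributed to discretization.

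**Key words.** interior point method, function space, mixed control-state constraints, Lagrange multiplier, logistic map

**AMS subject classifications.** 90C51, 49M15, 37E05

## 1. Introduction

Prüfert, Tröltzsch, and Weiser [11] proved linear convergence in function space of a primal short-step method for elliptic control problems with the constraint $y+\lambda u\ge y_c$. The method multiplies $\mu$ by $\sigma$ and takes one Newton step. Their theorem restricts $1-\sigma$ by a problem dependent constant, and always to less than $1/18$. Their experiments succeed with larger steps. They also show something odd: state and control converge, while the relative error of the multiplier estimate $\mu/(y+\lambda u-y_c)$ stalls near $10^{-2}$. We ask which factors $\sigma$ are really admissible, and what the multiplier estimates converge to.

For finitely many constraints, M. H. Wright [17] showed that a primal Newton step from a central point multiplies the active slacks by about $2-1/\sigma$, so that it is infeasible for $\sigma<1/2$. Conn, Gould, and Toint [3] studied alternative second-order models that repair this step, including the use of the old parameter in the Hessian. S. J. Wright [18] analyzed repeated Newton steps at fixed $\mu$. In function space, Schiela and Weiser [13] exploited strict complementarity to prove superlinear convergence of a different, control reduced method.

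Chaos is known in affine scaling methods, where the step length $2/3$ is critical for the dual estimates [2, 5, 14]. Bruin, Fokkink, Gu, and Roos [1] related a simplified model of such a method to the logistic family.

We show that, on the active set, the method of [11] is asymptotically the logistic map with parameter $2/\sigma$. Under strict complementarity, every $\sigma>1/2$ is admissible once $\mu$ is small (Theorem 4.1). Unlike the theorem of [11], this needs exact steps, strict complementarity and small $\mu$, but the range of $\sigma$ is independent of all data.

The converse and the results on oscillation are specific to function space. With a single constraint, exceptional starts follow the path for every $\sigma$. A free boundary removes them. It carries a layer with a universal meromorphic profile, and a parity argument shows that this profile cannot connect to a repelling fixed point of the logistic map. This makes the threshold $1/2$ exact (Theorem 5.2) and forces the multiplier estimates to oscillate for $\sigma<2/3$ (Theorem 6.2). The parity argument is in the spirit of Ushiki's theorem that entire maps have no saddle connections [15]. To our knowledge, these results are new.

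Section 2 fixes the setting, and Section 3 reduces the method to a perturbed scalar recursion. Sections 4 and 5 establish the two directions of the threshold. Section 6 treats the multipliers, and Section 7 returns to the experiments of [11].

## 2. Problem setting

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded Lipschitz domain, and let $y_d,y_c\in L^\infty(\Omega)$ and $\nu,\lambda>0$. We consider

$$\min\ \tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2$$

subject to

$$Ay=u\ \text{ in }\Omega,\qquad \partial_ny+\alpha y=0\ \text{ on }\partial\Omega,\qquad y+\lambda u\ge y_c\ \text{ a.e. in }\Omega .$$

The elliptic operator satisfies the assumptions of [11]. In particular, the solution operator $S:u\mapsto y$ is self-adjoint and nonnegative on $L^2$, and bounded from $L^2$ to $C(\bar\Omega)$.

**Notations.** The norms of $L^2$ and $L^\infty$ are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $p_\pm=\max(\pm p,0)$. The constant $c$ may change from line to line. It depends on neither $\mu$ nor the iteration index.

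Put $v=y+\lambda u$ and $D=(S+\lambda I)^{-1}=\lambda^{-1}(I-SD)$. The problem becomes the minimization of $f(v)=\frac12\|SDv-y_d\|^2+\frac\nu2\|Dv\|^2$ over $v\ge y_c$. With $\kappa=\nu/\lambda^2$, $b=SDy_d$, and $K=(1+\kappa)(SD)^2-2\kappa SD$, we have

$$f'(v)=Hv-b,\qquad H=\kappa I+K\ge c_HI,\qquad c_H=\nu(\|S\|+\lambda)^{-2}. \tag{2.1}$$

Here $b\in C(\bar\Omega)$, and $K:L^2\to C(\bar\Omega)$ is bounded. Only these properties will be used, and no sign condition on $K$ is needed. Thus the results also hold for a lower bound on the control, where $H=\nu I+S^2$.

Let $\bar v$ be the solution, $\bar s=\bar v-y_c$ its slack, and $\bar\eta=f'(\bar v)$ the Lagrange multiplier. Define

$$\Psi(v)=v-y_c-\kappa^{-1}f'(v)=\kappa^{-1}(b-Kv)-y_c,\qquad \psi=\Psi(\bar v).$$

Complementarity gives $\bar s=\psi_+$ and $\bar\eta=\kappa\psi_-$. Moreover,

$$\|\Psi(v)-\psi\|_\infty\le c\,\|v-\bar v\|. \tag{2.2}$$

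Two hypotheses will be invoked where needed.

**(SC)** *Strict complementarity: the set $\{\psi=0\}$ has measure zero.*

**(FB)** *Free boundary: $y_c\in C(\bar\Omega)$, and the continuous function $\psi$ takes both signs.*

Let $F(v;\mu)=f'(v)-\mu/(v-y_c)$. By [11, Section 3], for each $\mu>0$ there is a unique $v_\mu$ such that $s_\mu=v_\mu-y_c$ is bounded away from zero and $F(v_\mu;\mu)=0$. This is the central path.

**Algorithm 2.1.** *Choose $0<\sigma<1$, $\sigma\le\theta\le1$, $\mu^0>0$, and $v^0$. For $k=0,1,\dots$, set $\mu^{k+1}=\sigma\mu^k$ and solve*

$$\partial_vF(v^k;\theta\mu^k)\,(v^{k+1}-v^k)=-F(v^k;\mu^{k+1}).$$

The choice $\theta=\sigma$ is Algorithm 5.1 of [11] with exact solves. The choice $\theta=1$ keeps the old parameter in the Hessian. The decisive quantity is

$$r=\frac1\sigma+\frac1\theta>2 .$$

A *run* is an infinite sequence of iterates whose slacks $s^k=v^k-y_c$ are bounded and bounded away from zero for each $k$. It *follows the path* if, for some $M$,

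$$M^{-1}s_{\mu^k}\le s^k\le M s_{\mu^k}\quad\text{a.e., for all }k .$$

Its multiplier estimates are $\eta^k=\mu^k/s^k$.

The local norm of [11] is $\|v\|_\mu=\|(\kappa+\mu/s_\mu^2)^{1/2}v\|_\infty$. The inequality $\|v-v_\mu\|_\mu\le\vartheta\sqrt\mu$ implies

$$|v-v_\mu|\le\vartheta\min\{s_\mu,\sqrt{\mu/\kappa}\}. \tag{2.3}$$

In particular, runs that satisfy the estimates of [11, Theorem 5.2] follow the path.

## 3. Reduction to a scalar recursion

We introduce

$$q=\sigma^{-1/2},\qquad a=1+\sigma/\theta,\qquad \Phi(p,t)=\frac{q\,t\,(a+pt)}{1+t^2},\qquad \Sigma(p)=\frac{1+p_+}{1+p_-},$$

so that $1<a\le2$ and $aq^2=r$. The scaled variables are

$$\gamma_k=\sqrt{\theta\mu^k/\kappa},\qquad t^k=\frac{s^k}{\gamma_k},\qquad p^k=\frac\psi{\gamma_k},\qquad \varepsilon^k=\frac{\Psi(v^{k+1})-\psi}{\gamma_k}.$$

Since $f'$ is affine, the Newton equation reads

$$f'(v^{k+1})=\frac{\mu^k}{s^k}\Big(\sigma+\theta-\theta\,\frac{s^{k+1}}{s^k}\Big). \tag{3.1}$$

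Inserting $f'(v^{k+1})=\kappa(s^{k+1}-\Psi(v^{k+1}))$ gives the pointwise recursion

$$p^{k+1}=qp^k,\qquad t^{k+1}=\Phi(p^k+\varepsilon^k,t^k). \tag{3.2}$$

The differential equation enters only through $\varepsilon^k$. We measure this coupling by

$$\omega(\gamma)=\big\|(1+|\psi|/\gamma)^{-1}\big\| .$$

This function is nondecreasing and bounded. Under (SC), it tends to zero as $\gamma\downarrow0$.

**Lemma 3.1.** *Let $\mu>0$, $\gamma=\sqrt{\theta\mu/\kappa}$, $p=\psi/\gamma$, and $t_\mu=s_\mu/\gamma$. Then*

$$t_\mu(t_\mu-p-\varepsilon_\mu)=1/\theta\qquad\text{with}\quad\|\varepsilon_\mu\|_\infty\le c\,\omega(\gamma).$$

*In particular, $c^{-1}\Sigma(p)\le t_\mu\le c\,\Sigma(p)$ and $t_\mu\le c+p_+$.*

*Proof.* The equation is $F(v_\mu;\mu)=0$, with $\varepsilon_\mu=(\Psi(v_\mu)-\psi)/\gamma$.

Let $\tilde s$ be the positive root of $\tilde s(\tilde s-\psi)=\mu/\kappa$, and put $\tilde v=y_c+\tilde s$. Then

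$$0\le\tilde s-\bar s\le \frac{c\gamma}{1+|p|},\qquad F(\tilde v;\mu)=K(\tilde v-\bar v).$$

Strong monotonicity of $F(\cdot\,;\mu)$ yields $c_H\|\tilde v-v_\mu\|\le\|K(\tilde v-\bar v)\|$. Hence $\|v_\mu-\bar v\|\le c\gamma\omega(\gamma)$, and (2.2) bounds $\varepsilon_\mu$. The remaining assertions follow by solving the quadratic equation, since $\varepsilon_\mu$ is bounded. ∎

Thus a run follows the path if and only if, for some $M$ and all $k$,

$$M^{-1}\Sigma(p^k)\le t^k\le M\,\Sigma(p^k). \tag{3.3}$$

The next lemma bounds the coupling before feasibility of the new iterate is known.

**Lemma 3.2.** *Let (3.3) hold for one index $k$. Then $v^{k+1}\in L^\infty$ is well defined, and*

$$\|\varepsilon^k\|_\infty\le c_M\,\omega(\gamma_k),\qquad \|v^{k+1}-\bar v\|_\infty\le c_M\gamma_k ,$$

*where $c_M$ is independent of $k$ and $\mu^0$.*

*Proof.* We drop the index $k$. The Newton operator is $H+W$ with $0\le W=\kappa/t^2\in L^\infty$, so it is invertible on $L^2$. For $d=v^{k+1}-\bar v$, equation (3.1) becomes

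$$(\kappa+W)d+Kd=(\kappa+W)d_0,\qquad d_0=\gamma\,\frac{at-p_-t^2-p_+}{1+t^2}.$$

Considering the two signs of $p$ in (3.3), we find $|d_0|\le c_M\gamma/(1+|p|)$. From $(H+W)(d-d_0)=-Kd_0$ and $H+W\ge c_HI$ we obtain

$$\|d\|\le c\|d_0\|\le c_M\gamma\,\omega(\gamma).$$

Now (2.2) gives the first estimate. The identity $d=d_0-Kd/(\kappa+W)$ gives the second. ∎

On the strongly active set $\{\psi<0\}$ we use the variable

$$\xi^k=-\frac{p^kt^k}{a}=\frac1{\sigma+\theta}\,\frac{\bar\eta}{\eta^k}. \tag{3.4}$$

By (3.2), it satisfies

$$\xi^{k+1}=r\,\xi^k\,\frac{1-\xi^k+\varepsilon^kt^k/a}{1+(t^k)^2}. \tag{3.5}$$

Let $Q(\xi)=r\xi(1-\xi)$ be the logistic map. For a run that follows the path, (3.3), (3.5), and Lemma 3.2 give

$$c^{-1}\le\xi^k\le c,\qquad|\xi^{k+1}-Q(\xi^k)|\le c/|p^k|\qquad\text{on }\{p^k\le-1\}. \tag{3.6}$$

For a given run, we discard one null set so that all these relations hold pointwise. If $y_c$ and $v^0$ are continuous, then (3.2) shows that all iterates are continuous, and nothing has to be discarded.

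## 4. Convergence of the pathfollowing method

We first state the result, and prove it after a lemma on the scalar recursion. Note that $r<4$ implies $\sigma+\theta\ge4/r>1$.

**Theorem 4.1.** *Assume (SC) and $r<4$, and let $0\le\vartheta<\sigma+\theta-1$. There are $\bar\mu>0$ and $c$ with the following property. If $\mu^0\le\bar\mu$ and $\|v^0-v_{\mu^0}\|_{\mu^0}\le\vartheta\sqrt{\mu^0}$, then Algorithm 2.1 produces a run that follows the path, and*

$$\|v^k-\bar v\|_\infty\le c\,\sigma^{k/2}\sqrt{\mu^0}\qquad(k\ge1).$$

The condition $r<4$ means $\sigma>1/2$ for $\theta=\sigma$, and $\sigma>1/3$ for $\theta=1$. The number $\bar\mu$ depends on the problem and on $\sigma,\theta,\vartheta$.

**Lemma 4.2.** *Let $r/4<\hat\xi<1$ and $B\ge q(1+a/2)$. There are $\varepsilon_0,\beta_0>0$ such that, for $0<\beta\le\beta_0$ and $|\varepsilon|\le\varepsilon_0$, the set*

$$\mathcal R=\{(p,t):\ \beta\Sigma(p)\le t\le B+p_+,\ \ p_-t\le a\hat\xi\}$$

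*is mapped into itself by $(p,t)\mapsto(qp,\Phi(p+\varepsilon,t))$.*

*Proof.* Choose $\varepsilon_0\le1/4$ so small that $\varepsilon_0(B+1)\le a/2$ and that $\delta=\varepsilon_0B/a$ satisfies

$$r(1+\delta)^2/4\le\hat\xi,\qquad\delta<1-\hat\xi .$$

Write $t^+=\Phi(p+\varepsilon,t)=qtm$, where $m=(a+(p+\varepsilon)t)/(1+t^2)$.

(i) *Upper bounds.* We have $t^+\le qa/2+q(p+\varepsilon)_+\le B+qp_+$. If $p\le0$, then $t\le B$, and (3.5) gives

$$\xi^+\le r\xi(1+\delta-\xi)\le r(1+\delta)^2/4\le\hat\xi .$$

(ii) *The factor $m$ is bounded below on $\mathcal R$.* If $p\le0$, then $m\ge a(1-\hat\xi-\delta)/(1+B^2)$.

Let $p\ge0$. Then $|\varepsilon|t\le pt/2$ for $p\ge1$, and $|\varepsilon|t\le a/2$ for $p\le1$. Hence the numerator of $m$ is at least $(a+pt)/2$. Also, $t\le B+p$ implies $t^2\le B^2+2pt$. Thus $m\ge\min\{a/(2+2B^2),1/4\}$.

In both cases $m\ge m_0$, with $m_0\in(0,1]$ independent of $\beta$.

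(iii) *Small slacks recover.* Put $\beta_1=(a-1)/4\le1/4$ and suppose that $t\le\beta_1\Sigma(p)$. We claim that $m\ge1$, which is equivalent to $t(t-p-\varepsilon)\le a-1$.

- For $p\le0$, the left side is at most $t(1+|p|)\le\beta_1$.
- For $0\le p\le1$, we have $t\le2\beta_1\le1/2$, and the left side is at most $t\le2\beta_1$.
- For $p\ge1$, we have $t\le p/2$, and the left side is negative.

This proves the claim.

(iv) *Lower bound.* Since $\Sigma(qp)\le q\Sigma(p)$, we have $t^+/\Sigma(qp)\ge m\,t/\Sigma(p)$. By (iii), the ratio $t/\Sigma(p)$ does not decrease if it is at most $\beta_1$. By (ii), it otherwise remains above $m_0\beta_1$. Hence $\beta_0=m_0\beta_1$ works. ∎

*Proof of Theorem 4.1.* Choose $\hat\xi<1$ larger than both $r/4$ and $(1+\vartheta)/(\sigma+\theta)$. Since $\vartheta<1$, Lemma 3.1 and (2.3) provide $B$ and $\beta$, admissible in Lemma 4.2 and independent of $\mu^0$, such that

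$$\beta\Sigma(p^0)\le t^0\le B+p^0_+ .$$

Where $p^0\le0$, Lemma 3.1 with $\mu=\mu^0$ gives $p^0_-t_\mu=1/\theta-t_\mu^2+\varepsilon_\mu t_\mu\le1/\theta+\varepsilon_\mu^2/4$. By (SC), for small $\mu^0$,

$$p^0_-t^0\le(1+\vartheta)\big(1/\theta+\varepsilon_\mu^2/4\big)\le a\hat\xi .$$

So $(p^0,t^0)\in\mathcal R$ almost everywhere.

Points of $\mathcal R$ satisfy (3.3) with $M=\max\{1/\beta,B+a\}$. Decrease $\bar\mu$ until $c_M\omega(\gamma_0)\le\varepsilon_0$. If $(p^k,t^k)\in\mathcal R$ a.e., then Lemma 3.2 gives $\|\varepsilon^k\|_\infty\le\varepsilon_0$, and Lemma 4.2 gives $(p^{k+1},t^{k+1})\in\mathcal R$ a.e. By induction, the run exists and follows the path. The error estimate is that of Lemma 3.2. ∎

## 5. The layer at the free boundary

In this section we describe the iterates near $\{\psi=0\}$ and deduce that Theorem 4.1 is sharp. The proofs of the two theorems follow three lemmas. Put $t_*=\sqrt{qa-1}$.

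**Theorem 5.1.** *There is a meromorphic function $T$ on $\mathbb C$, real and finite on $\mathbb R$ and depending only on $\sigma$ and $\theta$, such that*

$$T(0)=t_*,\qquad T(qp)=\Phi(p,T(p)). \tag{5.1}$$

*Under (SC), every run that follows the path satisfies, for each $P>0$,*

$$\sup_{\{|\psi|\le P\gamma_k\}}\big|s^k/\gamma_k-T(\psi/\gamma_k)\big|\to0\qquad(k\to\infty).$$

**Theorem 5.2.** *Assume (SC) and (FB). If $r\ge4$, then no run follows the path, whatever $\mu^0$ and $v^0$ are.*

**Lemma 5.3.** *There is a function $T$, meromorphic on $\mathbb C$ and real and finite on $\mathbb R$, that satisfies (5.1) and has the following property. Let $p\in\mathbb R$, and let $(t_j)_{j\le0}$ lie in a compact subset of $(0,\infty)$ and satisfy $t_{j+1}=\Phi(q^jp,t_j)$ for $j<0$. Then $t_0=T(p)$.*

*Proof.* We have $\Phi(0,t_*)=t_*$ and $\partial_t\Phi(0,t_*)=(1-t_*^2)/(1+t_*^2)\in(-1,1)$. Hence there are an open complex disk $U$ centered at $0$ and a closed complex disk $V$ centered at $t_*$ such that $\Phi(p,\cdot):V\to V$ is a contraction, uniformly for $p\in U$.

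The map $T\mapsto\Phi(\cdot/q,T(\cdot/q))$ is therefore a contraction on the holomorphic maps $U\to V$. Its fixed point is real on the real axis and satisfies (5.1). This equation extends it meromorphically to $\mathbb C$. No real poles arise, because $1+T^2\ge1$ on $\mathbb R$.

Let $Z$ be the set of accumulation points of $t_j$ as $j\to-\infty$. It is compact in $(0,\infty)$, and $\Phi(0,Z)=Z$. In the variable $\ell=\log t$, the map $\Phi(0,\cdot)$ is

$$\ell\mapsto\log(qa)-\log(2\cosh\ell),$$

which is a strict contraction on every bounded interval. Hence $Z$ has diameter zero, and $Z=\{t_*\}$.

Thus $(q^jp,t_j)\in U\times V$ for all sufficiently negative $j$. For these $j$, the bounded differences $t_j-T(q^jp)$ contract by a fixed factor as $j$ increases, so they vanish. The recursion then gives $t_0=T(p)$. ∎

The positive fixed point of $Q$ is $\xi_*=1-1/r>1/2$. A two-cycle exists exactly when $r>3$, and its points are

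$$\xi_\pm=\frac{r+1\pm\sqrt{(r-3)(r+1)}}{2r}.$$

Writing $Q^n$ for the $n$-th iterate, we define

$$J=\begin{cases}\{\xi_*\},&2<r\le3,\\ [\xi_-,\xi_+],&3<r\le1+\sqrt5,\\ [Q^2(1/2),\,Q(1/2)],&1+\sqrt5<r<4.\end{cases}$$

One checks directly that $Q(J)=J$, and that $\xi_*$ is an interior point of $J$ if $r>3$. We record an elementary fact about the logistic map.

**Lemma 5.4.** *Let $Z\subset(0,\infty)$ be nonempty and compact, with $Q(Z)=Z$. If $r<4$, then $Z\subset J$. If $Z$ is a nondegenerate interval, then $3<r<4$ and $Z=J$.*

*Proof.* Let $z_1=\min Z$ and $z_2=\max Z$. Positivity of $Q(Z)$ gives $z_2<1$. If $z_1\ge\xi_*$, then $Z=Q(Z)\subset(0,\xi_*]$, so $Z=\{\xi_*\}$. Otherwise $Q(z_1)>z_1$, and concavity gives $z_1=Q(z_2)$. Since $Q(z_2)\le z_2$, we also have $z_2\ge\xi_*$.

If $1/2\le z_1<\xi_*$, then $Q$ decreases on $Z$, so $z_2=Q(z_1)$. Thus $\{z_1,z_2\}$ is the two-cycle. Since $\xi_-\ge1/2$ is equivalent to $r\le1+\sqrt5$, we obtain $[z_1,z_2]=J$.

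If $z_1<1/2$, then $z_2\le Q(1/2)$ and hence $Q^2(1/2)\le z_1<1/2$. The identity

$$Q^2(1/2)-1/2=-(r-2)(r^2-2r-4)/16$$

shows that $r>1+\sqrt5$. So $Z\subset J$ if $r<4$. If $Z$ is an interval, it contains $1/2$. Then $r/4=Q(1/2)=z_2<1$, and $Z=J$. ∎

The next lemma is the key step. Put $X(p)=-pT(p)/a$.

**Lemma 5.5.** *Let $r>3$, and suppose that $M^{-1}\Sigma\le T\le M\Sigma$ on $(-\infty,0]$. Then $r<4$, and the set of accumulation points of $X(p)$ as $p\to-\infty$ is $J$.*

*Proof.* (i) *The limit set.* By (5.1),

$$X(qp)=G(p^{-2},X(p)),\qquad G(\zeta,\xi)=\frac{Q(\xi)}{1+a^2\zeta\xi^2}.$$

On $(-\infty,-1]$, the function $X$ is continuous and lies between positive constants. Its limit set $Z$ at $-\infty$ is therefore a compact interval in $(0,\infty)$, and $Q(Z)=Z$. By Lemma 5.4, it suffices to exclude $Z=\{\xi_*\}$.

(ii) *An invariant graph at infinity.* We have $\partial_\xi G(0,\xi_*)=2-r<-1$. So $G(\zeta,\cdot)$ has a local inverse $G^-(\zeta,\cdot)$, holomorphic in both variables. For $|\zeta|<\zeta_0$, it is a uniform contraction of a small closed disk $V$ centered at $\xi_*$ into itself. The contraction principle gives a holomorphic map $g:\{|\zeta|<\zeta_0\}\to V$ with

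$$g(\zeta)=G^-(\zeta,g(\sigma\zeta)),\qquad g(0)=\xi_* . \tag{5.2}$$

(iii) *Parity.* Suppose that $X(p)\to\xi_*$ as $p\to-\infty$. For all sufficiently negative $p$, we then have $X(p)\in V$ and $X(p)=G^-(p^{-2},X(qp))$. Iterating this identity and (5.2), and using $q^{-2}=\sigma$, we find $X(p)=g(p^{-2})$ on a half-line.

Both sides are meromorphic on the connected set $\{|p|>\zeta_0^{-1/2}\}$, so they agree there. Hence $X(p)=X(-p)$ on that set, and then on all of $\mathbb C$. This contradicts $X'(0)=-t_*/a\ne0$. ∎

*Proof of Theorem 5.1.* Take $T$ from Lemma 5.3. If the convergence fails, there are $k_n\to\infty$ and points $x_n$ such that $p^{k_n}(x_n)\to p$ and $t^{k_n}(x_n)\to t_0\ne T(p)$.

By (3.3) and a diagonal argument, we may assume that $t^{k_n+j}(x_n)\to t_j$ for every $j\le0$, with $M^{-1}\le t_j/\Sigma(q^jp)\le M$. Lemma 3.2 and (SC) give $\|\varepsilon^k\|_\infty\to0$. Thus (3.2) passes to the limit and yields $t_{j+1}=\Phi(q^jp,t_j)$. This contradicts Lemma 5.3. ∎

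*Proof of Theorem 5.2.* Suppose that a run follows the path. By (FB) and connectedness, $\psi$ takes all values in an interval around zero. So, for any $p\in\mathbb R$ and $\delta>0$, the open set $\{|p^k-p|<\delta\}$ is nonempty for large $k$. Theorem 5.1 and (3.3) therefore imply

$$M^{-1}\Sigma\le T\le M\Sigma\quad\text{on }\mathbb R. \tag{5.3}$$

By Lemma 5.5, this is impossible for $r\ge4$. ∎

*Remark.* Hypothesis (FB) cannot be dropped. Take $A=-\Delta+1$, $\alpha=0$, and constant data with $\bar\eta>0$. Constant starts lead to a scalar problem, which has the form (2.1) with $K=0$ and a different $\kappa$. For any $r>3$ and small $\mu^0$, the start $\xi^0=g((p^0)^{-2})$ gives $\xi^k=g((p^k)^{-2})\to\xi_*$. This run follows the path.

## 6. Convergence of the multipliers

Our first result needs neither (SC) nor (FB).

**Theorem 6.1.** *Let $r\le3$. For every run that follows the path,*

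$$\eta^k\to\frac{\bar\eta}{1-(1-\sigma)(1-\theta)}\qquad\text{in }L^\infty .$$

*In particular, the limit is $\bar\eta/(\sigma(2-\sigma))$ for $\theta=\sigma\ge2/3$, and it is $\bar\eta$ for $\theta=1$, $\sigma\ge1/2$.*

*Proof.* Fix $\delta>0$ such that $\Omega_\delta=\{\psi\le-\delta\}$ is nonempty, if there is one. Let $Z$ be the set of limits of sequences $\xi^{k_n}(x_n)$ with $k_n\to\infty$ and $x_n\in\Omega_\delta$. By (3.6), $Z$ is a compact subset of $(0,\infty)$ with $Q(Z)=Z$. For any $r<4$, Lemma 5.4 therefore gives

$$\sup_{\Omega_\delta}\operatorname{dist}(\xi^k,J)\to0 . \tag{6.1}$$

For $r\le3$, we have $J=\{\xi_*\}$ and $(\sigma+\theta)\xi_*=1-(1-\sigma)(1-\theta)$. By (3.4), the asserted convergence is uniform on $\Omega_\delta$.

For any $\delta>0$, on $\{\psi>-\delta\}$ we have $\bar\eta\le\kappa\delta$ and, by (3.3),

$$\eta^k=\frac{\kappa\gamma_k}{\theta t^k}\le c(\gamma_k+\delta).$$

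Letting $\delta\downarrow0$ completes the proof. ∎

We turn to the range $3<r<4$. Under (FB), there are simple arcs in $\Omega$ on which $\psi<0$ except at the endpoint, where $\psi=0$. We call them *exit arcs*. Let $h(r)$ denote the topological entropy of $Q:J\to J$. This is the usual entropy of the logistic map, which is positive exactly for $r>3.5699\ldots$ (see [8]).

**Theorem 6.2.** *Assume (SC), (FB), and $3<r<4$. Consider a run with continuous $v^0$ that follows the path. Every exit arc contains a compact subarc $E\subset\{\psi<0\}$ for which the following hold.*

(a) *The range of $\bar\eta/\eta^k$ on $E$ converges to the interval $(\sigma+\theta)J$ in the Hausdorff distance. The sequence $\eta^k$ has no limit in $L^\infty$.*

(b) *If $h(r)>0$, the total variation of $\eta^k$ along $E$ satisfies*

$$\liminf_{k\to\infty}\frac1k\log\operatorname{Var}_E\eta^k\ge h(r).$$

(c) *If $Q$ has a hyperbolic attracting cycle, then $\eta^k$ has no limit in $L^1$.*

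Such runs exist by Theorem 4.1, for instance with $v^0=v_{\mu^0}$ and small $\mu^0$. For $\theta=\sigma$, part (a) applies to $1/2<\sigma<2/3$, and part (b) to $1/2<\sigma<0.5602\ldots$. The hypothesis of (c) holds for $3<r<1+\sqrt6$, and for an open dense set of $r\in(3,4)$ by [4, 7].

The proof uses the following theorem of Misiurewicz [9]; see also [12, Chapter 4]. *Let $Q$ be a continuous map of a compact interval into itself, with entropy $h>h'>0$. There are arbitrarily large $n$ for which one can find $m\ge e^{h'n}$ pairwise disjoint nondegenerate compact intervals $I_1,\dots,I_m$ such that each $Q^n(I_i)$ contains all of them.*

*Proof.* (i) *Choice of $E$.* Since $|Q'(\xi_*)|>1$, there are $\rho>0$ and a compact interval $I\subset\operatorname{int}J$ centered at $\xi_*$ such that $Q(I)$ contains the $\rho$-neighborhood of $I$. Choose $P\ge1$ with $c/P<\rho$, where $c$ is the constant in (3.6).

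By (5.3) and Lemma 5.5, there are $p_1<p_2\le-P$ such that $X([p_1,p_2])$ contains a neighborhood of $I$. For large $k_0$, the exit arc has a subarc $E$ with $p^{k_0}(E)=[p_1,p_2]$. By Theorem 5.1, we may take $k_0$ so large that the interval $\xi^{k_0}(E)$ contains $I$.

On $E$ we have $p^k\le-P$ for all $k\ge k_0$. Hence (3.6) and the intermediate value theorem give, by induction,

$$\xi^k(E)\supset I\qquad(k\ge k_0).$$

Moreover, (3.6) shows that, for each fixed $n$,

$$\|\xi^{k+n}-Q^n\circ\xi^k\|_{C(E)}\to0\qquad(k\to\infty). \tag{6.2}$$

(ii) *The range.* The intervals $Q^n(I)\subset J$ increase with $n$. The closure of their union is a nondegenerate interval that $Q$ maps onto itself, so it equals $J$ by Lemma 5.4. By (6.2), $\xi^k(E)$ therefore contains any given compact subinterval of $\operatorname{int}J$ for all large $k$. Together with (6.1) and (3.4), this proves the Hausdorff convergence.

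If $\eta^k$ converged in $L^\infty$, then $\xi^k$ would converge uniformly on $E$. By (3.6), the limit would be the constant $\xi_*$, a contradiction. This proves (a).

(iii) *The variation.* Fix $0<h'<h(r)$ and apply the theorem of Misiurewicz to $Q:J\to J$, with $n$ large. Discard the leftmost and the rightmost interval, and let $I'$ be the convex hull of the remaining $m-2$. Then $I'\subset\operatorname{int}J$, and each $Q^n(I_i)$ contains a neighborhood of $I'$.

Choose $k_1$ so large that, for $k\ge k_1$, we have $\xi^k(E)\supset I'$ and the error in (6.2) is smaller than the width of these neighborhoods. A subarc on which $\xi^k$ covers $I'$ contains $m-2$ disjoint subarcs that $\xi^k$ maps onto the remaining intervals $I_i$. On each of them, $\xi^{k+n}$ covers $I'$. By induction, $E$ contains at least

$$(m-2)^{\lfloor(k-k_1)/n\rfloor}$$

disjoint subarcs on which $\xi^k$ covers $I'$.

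On each of these subarcs, $\log(\bar\eta/\eta^k)$ oscillates by at least a fixed $c_1>0$. By uniform continuity, $\log\bar\eta$ oscillates by more than $c_1/2$ on only boundedly many of them. On all the others, $\log\eta^k$ oscillates by at least $c_1/2$. Since $\eta^k\ge c^{-1}$ on $E$, the lower limit in (b) is at least $n^{-1}\log(m-2)$. Letting $n\to\infty$ and then $h'\uparrow h(r)$ proves (b).

(iv) *Attracting cycles.* Both fixed points of $Q$ are repelling, and the cycle lies in $J$ by Lemma 5.4. So the cycle has a bounded open neighborhood $U$ such that $Q(\bar U)\subset U$ and $\bar U$ contains no fixed point. The set $U$ meets $\operatorname{int}J$.

Choose $\delta>0$ with $\psi<-\delta$ on $E$. By (3.6), for all large $k$ and all $x\in\Omega_\delta$, the relation $\xi^k(x)\in U$ implies $\xi^{k+1}(x)\in U$. By (ii) and continuity, for one such $k$ we have $\xi^k\in U$ on a ball in $\Omega_\delta$. This then persists for all later $k$.

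If $\eta^k$ converged in $L^1$, then $\xi^k$ would converge in measure on this ball. By (3.6), the values of the limit would be fixed points of $Q$ in $\bar U$, which is impossible. ∎

*Remark.* These defects can be removed at no cost. The operator $H$ is bounded on $L^\infty$, so Lemma 3.2 gives

$$\|f'(v^k)-\bar\eta\|_\infty\le c\sqrt{\mu^k}\qquad(k\ge1)$$

for every run that follows the path. By (3.1), this classical Newton estimate of the multiplier can be computed from two consecutive slacks. Alternatively, the choice $\theta=1$, $\sigma\ge1/2$ makes $\eta^k$ itself converge to $\bar\eta$.

## 7. Comparison with numerical tests

In Example 1 of [11], the relative error of $\eta^k$ levels off, and this is ascribed there to discretization. Theorem 6.1 suggests a different cause. We have not rerun the computation, and what follows is a comparison with the published table.

First, the example has no discretization error if its data are interpolated at the nodes. The optimal state, control, and adjoint state are constant. Substitution shows that they solve the discrete equations (6.9) of [11] exactly when the barrier quotient is replaced by the nodal values of $\bar\eta$. Complementarity also holds at every node.

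Second, the text of [11] gives $\sigma=0.75$, but the barrier parameters in its Table 6.1 are the powers $0.9^{43},0.9^{65},\dots,0.9^{262}$. So the table corresponds to $\sigma=0.9$. Newton's method for the discrete system linearizes the barrier quotient node by node, exactly as in (3.1). Theorem 6.1 then predicts the limiting relative error

$$\frac1{\sigma(2-\sigma)}-1=\frac1{99}=1.0101\cdot10^{-2}.$$

The last rows of the table are as follows.

| $\mu$ | relative error of $u$ | relative error of $\eta$ |
|---|---|---|
| $1.0589\cdot10^{-10}=0.9^{218}$ | $1.2286\cdot10^{-7}$ | $1.0093\cdot10^{-2}$ |
| $1.0428\cdot10^{-11}=0.9^{240}$ | $1.5516\cdot10^{-8}$ | $1.0096\cdot10^{-2}$ |
| $1.0269\cdot10^{-12}=0.9^{262}$ | $1.6071\cdot10^{-9}$ | $1.0103\cdot10^{-2}$ |

All three multiplier errors agree with the prediction to three digits. In Example 2 of [11], the barrier parameters are again powers of $0.9$ and a discretization error is present. There the plateau is $1.0833\cdot10^{-2}$. By Theorem 6.1, a plateau at $1/99$ remains even when the Newton equations are solved exactly in function space, so mesh refinement cannot be expected to remove it.
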